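# THE EXACT PRICE OF PROPENSITY ERROR IN SENSITIVITY ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Confidence bounds for sensitivity analysis usually control propensity error by assuming an accurate outcome regression. We determine what can be certified from a propensity error bound alone. We consider one binary decision, bounded rewards, an always-treat target, and any convex, uniformly integrable sensitivity model. For nonatomic histories, we find the largest improvement certifiable under a propensity envelope and attain it with two dual witnesses per history. The price of a relative odds error $\delta$ is the maximum, over merges of two histories, of $\delta$ times their value gap minus their normalization loss. Hidden confounding can reduce this price from order $\delta$ to order $\delta^2$. Among superlinear $f$-divergence models with positive radius, this happens exactly for Kullback–Leibler balls and Rényi balls of finite order above one. All others, including the marginal sensitivity model, have linear worst-case price. When the price is quadratic, the sample-split augmented Wald bound, with bounded nondegenerate scores, is valid under an $o(n^{-1/4})$ propensity rate and an arbitrarily wrong outcome fit. It remains sharp when that fit is accurate. Under unconfoundedness or marginal sensitivity, no procedure has both properties on the strength of that rate alone.

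## 1 INTRODUCTION

A robust policy certificate is a lower confidence bound on improvement that holds throughout a declared model of hidden confounding. Computing one involves three fits: a propensity, a dual variable such as a reward threshold, and an outcome regression. A poor dual variable only makes the bound conservative. Errors in the other two fits can make it false, so existing guarantees control their product (Jin et al., 2022; Dorn et al., 2025).

Anonymous (2026) studies two costs of this construction. The first is *normalization loss*, incurred when different histories share a threshold. The second is a nuisance correction, computed from simultaneous envelopes for the propensity and the outcome regression. That work adds the two costs and leaves misspecified nuisance models open.

We show that the two effects can offset each other. An undetected propensity error causes bias only if it is aligned with undetected differences between reward laws. Such differences may also create normalization loss, which lifts the sharp endpoint above the fitted dual value. If every difference in value forces enough loss, the outcome assumption can be removed. We make this trade-off exact and identify the sensitivity models in which it operates.

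This paper makes three contributions:

- **Exact limit of certification.** For nonatomic histories and any bounded odds envelope, we find the best certifiable value and attain it (Theorem 1). Normalization loss determines its distance from the sharp endpoint (Theorem 2).
- **Classification of sensitivity models.** A superlinear divergence model has quadratic price if it is a Kullback–Leibler or Rényi ball, and linear price otherwise. Models defined by a dominating weight law have a closed-form price (Theorem 3).
- **Inference with an arbitrary outcome fit.** An augmented score built from any working outcome law has upward bias at most twice the worst-case price, averaged over the actual propensity errors (Theorem 4). In quadratic-price models, this gives finite-sample and Wald bounds that need only mean-square propensity accuracy.

## 2 RELATED WORK

Quantile balancing gives sharp bounds under the marginal sensitivity model (Tan, 2006; Dorn & Guo, 2023), and Jin et al. (2022) replace its odds box by a conditional divergence constraint. Augmented intervals for both models tolerate a wrong dual variable, but retain a product-rate condition on the propensity and a transformed-outcome regression. Ji et al. (2023) come closest to our mechanism. Their observational bounds are valid under either a product rate or a separate condition on the conservative dual bias. We determine when that bias provides protection automatically.

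For point-identified effects, the product of errors is unimprovable when only the accuracy of the fits is known (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024). We use the same information model, with no bound on outcome error. Appendix A discusses other routes to robustness and credits the techniques we borrow.

## 3 MODEL AND CERTIFICATES

A record is $O=(H,A,R)$, with history $H$ in a standard-Borel space, action $A\in\{0,1\}$, and reward $R=R(A)\in[0,1]$. Under the observed law $P$, write $e(h)=P(A=1\mid H=h)\in(0,1)$, let $\omega=(1-e)/e$ be the odds of no treatment, and let $F_h$ be the treated reward law. We abbreviate $\int s\,dF$ by $Fs$ and write $F^{-1}$ for the quantile function.

Potential rewards are independent of $A$ given $H$ and a hidden state $U$. With $q=P(A=1\mid H,U)>0$, the hidden weight $W=(1-q)/\{q\,\omega(H)\}$ satisfies
$$\mathbb E(W\mid H,A=1)=1,\qquad \mathbb E\{R(1)\mid H,A=0\}=\mathbb E(WR\mid H,A=1).$$
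A *sensitivity model* is a nonempty, convex, uniformly integrable set $\mathcal K$ of mean-one laws on $[0,\infty)$. It asserts that $\mathrm{Law}(W\mid H,A=1)\in\mathcal K$. The robust value of a reward law and the sharp lower endpoint for the improvement $\mathbb E\{R(1)-R\}$ are
$$g(F)=\inf\{\mathbb E(WR):R\sim F,\ \mathrm{Law}(W)\in\mathcal K\},\qquad M(P)=\mathbb E[(1-A)\{g(F_H)-R\}].\tag{1}$$

We classify two families of models.

- A *divergence model* requires $\mathbb Ef(W)\le\rho$, where $\rho>0$ and $f:[0,\infty)\to(-\infty,\infty]$ is convex and lower semicontinuous, with $f(1)=0$ and $f(w)/w\to\infty$. This is the treated-arm constraint of Jin et al. (2022).
- A *dominated model* requires $W$ to be below a given nonnegative mean-one weight $W_0$ in convex order.

The marginal sensitivity model, $\lambda^{-1}\le W\le\lambda$, belongs to both. Take $f$ to be zero on this interval and infinite elsewhere, or take $W_0\in\{\lambda^{-1},\lambda\}$. The case $\lambda=1$ is unconfoundedness.

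A *witness* is a continuous function $s$ on $[0,1]$ such that $Fs\le g(F)$ for every $F$. The functional $g$ is convex, weakly continuous, and equal to $\sup_sFs$ (Lemma 1). Under marginal sensitivity, each threshold $a$ gives the witness $s_a(r)=a+(r-a)_+/\lambda-\lambda(a-r)_+$.

For two reward laws, define
$$\mathrm{Gap}(F,F')=\tfrac12|g(F)-g(F')|,\qquad \mathrm{Loss}(F,F')=\tfrac12\{g(F)+g(F')\}-g\big(\tfrac12F+\tfrac12F'\big).\tag{2}$$
The second quantity is the normalization loss, per untreated unit, when two equally weighted histories share a witness. A merge is *lossless* when it vanishes.

An *envelope* consists of bounded measurable functions $0<\ell\le u$. Let $\mathcal P$ contain every observed law with $\ell(H)\le\omega(H)\le u(H)$ almost surely. A possibly randomized certificate $\widehat L$, computed from $n$ i.i.d. records, is *valid* at level $\alpha\in(0,1)$ if $Q^n\{\widehat L>M(Q)\}\le\alpha$ for all $Q\in\mathcal P$.

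## 4 EXACT PRICE OF PROPENSITY ERROR

### 4.1 The certifiable endpoint

For $P\in\mathcal P$, define $\pi(h)\in[0,1]$ by $\omega=\pi u+(1-\pi)\ell$, with $\pi=1/2$ when $\ell=u$. Split each history into two, one at each end of the envelope, and put
$$c(h)=\min_{\pi F_++(1-\pi)F_-=F_h}\{\pi u\,g(F_+)+(1-\pi)\ell\,g(F_-)\},\qquad C(P)=\mathbb E[A\,c(H)-(1-A)R].\tag{3}$$
The choice $F_+=F_-$ shows that $C(P)\le M(P)$.

**Theorem 1 (Exact certifiable endpoint).** *Fix a sensitivity model and an envelope.*

*(i) If $H$ is nonatomic under $P\in\mathcal P$, every valid certificate satisfies $P^n\{\widehat L>C(P)\}\le\alpha$ at every sample size.*

*(ii) There is one sequence of valid certificates such that $\widehat L_n\to C(P)$ in probability for every $P\in\mathcal P$.*

**Dual interpretation.** The attaining certificates average scores of the form
$$(1-A)(m_H-R)+A\min\big[u(H)\{s^+_H(R)-m_H\},\ \ell(H)\{s^-_H(R)-m_H\}\big],\tag{4}$$
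where $m_h$ is a real number and $s^+_h,s^-_h$ are witnesses. Each end of the envelope receives its own witness.

In a dominated model, $c(h)=\int_0^1K_h^{-1}(1-v)F_h^{-1}(v)\,dv$. Here $K_h$ is the law of $\Omega W_0$, and $\Omega\in\{\ell(h),u(h)\}$ has mean $\omega(h)$ and is independent of $W_0$. Under marginal sensitivity, the optimal bound therefore involves at most three reward quantiles per history.

### 4.2 Normalization loss sets the price

For $\delta\ge0$, define the *price* at $F$ and its worst case by
$$\Pi(\delta;F)=\max_{(F_++F_-)/2=F}\{\delta\,\mathrm{Gap}(F_+,F_-)-\mathrm{Loss}(F_+,F_-)\},\qquad \Pi(\delta)=\max_F\Pi(\delta;F).\tag{5}$$
Both lie in $[0,\delta/2]$. Let $\kappa(F)$ be the largest gap among lossless merges with average $F$.

**Theorem 2 (Price identity).** *Let $P$ have bounded odds, and take $\ell=(1-\delta)\omega$ and $u=(1+\delta)\omega$ with $0<\delta<1$. Then*
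$$M(P)-C(P)=\mathbb E[(1-A)\,\Pi(\delta;F_H)].\tag{6}$$
*For every $F$, $\Pi(\delta;F)/\delta$ decreases to $\kappa(F)$ as $\delta\downarrow0$. Every sensitivity model has a Bernoulli law $F$ with $\liminf_{\delta\downarrow0}\Pi(\delta;F)/\delta^2>0$.*

Propensity uncertainty thus has a first-order cost exactly when histories of different value can be merged without loss. The best possible order is quadratic.

For marginal sensitivity with $\lambda>1$, a merge is lossless when the two laws share a $(1+\lambda)^{-1}$-quantile (Anonymous, 2026, Theorem 1). Given an atomless $F$, cut it at that quantile, and assign the lower half of each piece to $F_+$ and the rest to $F_-$. This merge is lossless, and its gap is positive because $s_a$ is strictly increasing. Hence $\kappa(F)>0$ for every atomless $F$.

The usual route to validity cannot achieve a quadratic price. It first lower-bounds the dual value of a fitted witness,
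$$D_Q(s)=\mathbb E_Q[(1-A)(F_Hs_H-R)],$$
and then applies $D_Q(s)\le M(Q)$. Let $F^\downarrow$ be the lower half of $F$, with quantile function $v\mapsto F^{-1}(v/2)$.

**Proposition 1 (Certifying a fitted dual value has linear price).** *In the setting of Theorem 2, let $H$ be nonatomic. Suppose a procedure returns $\widehat L$ and jointly measurable witnesses $\widehat s_h$, bounded by a constant that may depend on $n$, with $Q^n\{\widehat L>D_Q(\widehat s)\}\le\alpha$ for all $Q\in\mathcal P$. Then, with $P^n$-probability at least $1-\alpha$,*
$$M(P)-\widehat L\ \ge\ \delta\,\mathbb E[(1-A)\{g(F_H)-g(F_H^\downarrow)\}].$$
*In every sensitivity model, $g(F)>g(F^\downarrow)$ for every atomless $F$.*

### 4.3 Which models have quadratic price

Say that a model has *quadratic price* if $\Pi(\delta)\le B\delta^2$ for some finite $B$ and all $\delta\ge0$. Define the power divergences (Cressie & Read, 1984) by $f_\gamma''(w)=w^{\gamma-2}$ and $f_\gamma(1)=f'_\gamma(1)=0$, extended continuously to zero. Order $\gamma=1$ gives Kullback–Leibler divergence. Order $\gamma>1$ gives a Rényi ball, with chi-square at $\gamma=2$.

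**Theorem 3 (Classification).**

*(a) A divergence model has quadratic price if and only if $f(w)=b_0f_\gamma(w)+b_1(w-1)$ for some $b_0>0$, $b_1\in\mathbb R$ and $1\le\gamma<\infty$. For $f=f_\gamma$ and $0<\delta<1$,*
$$\Pi(\delta)\le\{\rho^{-1}+\gamma(\gamma-1)\}\,\frac{f_\gamma(1+\delta)+f_\gamma(1-\delta)}2.\tag{7}$$
*Every other divergence model has a finitely supported $F$ with $\kappa(F)>0$, so $\Pi(\delta)=\Theta(\delta)$.*

*(b) In a dominated model, for $0<\delta<1$,*
$$\Pi(\delta)=\tfrac12\sup_{t\ge0}\mathbb E\big(\delta W_0-|W_0-t|\big)_+.\tag{8}$$
*An atom of $W_0$ at a positive value gives linear price. A density $p$ with $\sup_ww^2p(w)<\infty$ gives quadratic price.*

Part (a) assumes no differentiability of $f$. It also shows that smoothness and strict convexity do not suffice: $f_1$ and $f_2$ have quadratic price, while $f_1+f_2$ has linear price.

## 5 AUGMENTED CERTIFICATION WITH AN ARBITRARY OUTCOME FIT

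Theorem 1 uses a pointwise envelope. We now show that the standard augmented score attains the worst-case price within a factor of two, without knowing an envelope.

### 5.1 The bias bound

Fix bounded fitted odds $\widehat\omega>0$, working reward laws $\widehat F_h$, and uniformly bounded witnesses $s_h$, all jointly measurable. Put $m_h=g(\widehat F_h)$. The computable slack $\varepsilon_h=m_h-\widehat F_hs_h\ge0$ vanishes when $s_h$ is optimal for $\widehat F_h$. Define
$$\varphi(O)=(1-A)(m_H-R)+A\,\widehat\omega(H)\{s_H(R)-m_H-\varepsilon_H\}.\tag{9}$$
At zero slack, this is the augmented sensitivity score with its witness and regression taken from the same working law. Let $J_h=g(F_h)-F_hs_h\ge0$ be the dual regret, and let $d_h=|\omega(h)/\widehat\omega(h)-1|$ be the relative odds error.

**Theorem 4 (Bias under arbitrary outcome fits).** *For every sensitivity model, observed law, and choice of fits above, with $\overline\Pi=\mathbb E[A\widehat\omega(H)\Pi(d_H)]$,*
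$$-2\overline\Pi-2\,\mathbb E[A\widehat\omega(H)(J_H+\varepsilon_H)]\ \le\ \mathbb E\varphi-M(P)\ \le\ 2\overline\Pi.\tag{10}$$

The upper bound contains no outcome error. The score's mean may exceed the dual value of its own witness at first order, in line with Proposition 1. In a quadratic-price model, dual regret absorbs this excess up to second order.

Power divergences do not even require a working law.

**Proposition 2 (Explicit score).** *Take $f=f_\gamma$ with $\gamma\ge1$, and bounded measurable $\nu_h$ and $\beta_h$ with $\inf_h\beta_h>0$. In (9), use $\varepsilon_h=0$ and*
$$s_h(r)=\min_{w\ge0}\big[wr+\nu_h(1-w)+\beta_h\{f_\gamma(w)-\rho\}\big],\qquad m_h=\nu_h-\gamma\beta_h\rho .$$
*Then $\mathbb E\varphi-M(P)\le\{1+\gamma(\gamma-1)\rho\}\,\mathbb E[A\,\widehat\omega\,\beta_Hf_\gamma(\omega/\widehat\omega)]$.*

For Kullback–Leibler divergence, this score is
$$(1-A)(\nu_H-\beta_H\rho-R)+A\,\widehat\omega(H)\beta_H\{1-e^{(\nu_H-R)/\beta_H}\}.$$

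### 5.2 Coverage and optimality

Holding the fits fixed, write $\mathcal E^2=\mathbb E[A(\omega-\widehat\omega)^2/\widehat\omega]$ for the mean-square odds error.

**Algorithm 1** Certification from a propensity error bound

**Require:** A model with $\Pi(\delta)\le B\delta^2$, an error bound $\Delta$, training data, and $n$ independent evaluation records.

1. Fit $\widehat\omega$, $\widehat F$ and $s$ on the training data by any method.
2. Freeze the score (9).
3. Compute a $1-\alpha_s$ lower confidence bound for its mean, for example by betting (Waudby-Smith & Ramdas, 2024).
4. **return** that bound minus $2B\Delta^2$.

**Corollary 1 (Coverage).** *Suppose the model has quadratic price.*

*(i) If $\mathcal E\le\Delta$ with probability at least $1-\alpha_e$, Algorithm 1 covers $M(P)$ with probability at least $(1-\alpha_e)(1-\alpha_s)$.*

*(ii) Consider any sequence of laws and independently trained fits whose scores are uniformly bounded, with conditional variances bounded away from zero. If $\mathcal E=o_P(n^{-1/4})$, the uncorrected Wald bound $\bar\varphi-z_{1-\alpha}\widehat\sigma/\sqrt n$ has asymptotic coverage at least $1-\alpha$. If also $\mathbb E[A\widehat\omega(J_H+\varepsilon_H)]=o_P(n^{-1/2})$, then $\sqrt n\{\bar\varphi-M(P)\}/\widehat\sigma$ is asymptotically standard normal.*

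Here $\bar\varphi$ and $\widehat\sigma$ are the evaluation mean and standard deviation.

**Corollary 2 (Optimality).** *Fix $\widehat\omega\equiv1$ and a nonatomic history law. Every sensitivity model has a law $P$ with this marginal and $\omega\equiv1$, and a constant $c_0>0$, with the following property. For all $n$ and all small $\Delta$, any certificate valid over the laws with $\mathcal E\le\Delta$ satisfies*
$$P^n\{M(P)-\widehat L\ge c_0\Delta^2\}\ge1-\alpha.$$
*For a divergence model outside the power family, the same holds with $c_0\Delta$ in place of $c_0\Delta^2$.*

The certificate in Corollary 2 may be tailored to $P$, so even a perfect outcome fit does not help. A shortfall of order $n^{-1/2}$ requires $\Delta=O(n^{-1/4})$ in every model. Under unconfoundedness or marginal sensitivity it requires $\Delta=O(n^{-1/2})$.

### 5.3 Replacing the history by a summary

An analysis that keeps only $Z=\phi(H)$ also recenters the propensity, and can falsely certify improvement (Melnychuk et al., 2024; Anonymous, 2026). The price limits this overstatement.

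**Corollary 3 (Recentering).** *Let $\omega$ be bounded and $Z$ be any standard-Borel summary. Write $P_Z$ for the law of $(Z,A,R)$ and $\omega_Z$ for the odds given $Z$. Then*
$$M(P_Z)\le M(P)+2\,\mathbb E\big[A\,\omega_Z\,\Pi(|\omega/\omega_Z-1|)\big].$$

With log-odds in a bounded interval, $n_Z$ strata of equal log-odds width thus overstate a quadratic-price endpoint by $O(n_Z^{-2})$, whatever the reward laws.

## 6 WORKED EXAMPLES

Table 1 evaluates Theorem 3; Appendix B.4 gives the calculations. Dominated models realize every exponent between one and two.

**Table 1:** Worst-case price of relative odds error, for $0<\delta<1$.

| Sensitivity model | $\Pi(\delta)$ |
|---|---|
| Unconfoundedness | $\delta/2$ |
| Marginal sensitivity, $\delta\le1-\lambda^{-2}$ | $\lambda\delta/\{2(1+\lambda)\}$ |
| $W_0$ with density $\propto\lvert w-1\rvert^{\theta-1}$ on $[0,2]$, $0<\theta<1$ | $\Theta(\delta^{1+\theta})$ |
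| Lognormal $W_0$ with log-variance $\sigma^2$ | at most $\delta^2/\{2(1-\delta)\sigma\sqrt{2\pi}\}$ |
| Kullback–Leibler ($f_1$) | at most $\delta^2/\rho$ |
| Chi-square ($f_2$) | at most $\{1+1/(2\rho)\}\delta^2$ |

Two witnesses can change a decision even under marginal sensitivity. Take $\lambda=2$, nonatomic histories, $\omega\equiv1$, the envelope $[1/2,3/2]$, and Bernoulli$(2/3)$ treated rewards. The robust value is $g=1/3$.

- Multiplying the two odds boxes permits weights in $[1/4,3]$ and gives value $1/6$.
- Certifying a fitted dual value gives at most $1/4$, by Proposition 1.
- The score (4), with $m=1/3$, $s^+=s_{1/9}$ and $s^-=s_1$, has treated term $A(R-2/3)$ on binary rewards. It recovers the full value $1/3$.

If untreated rewards equal $0.3$, only the last value supports improvement.

## 7 CONCLUSION

Normalization loss determines how much protection a sensitivity model offers against propensity error. Kullback–Leibler, finite-order Rényi, and suitably smooth dominated models make that error second order without an accurate outcome fit. Unconfoundedness and marginal sensitivity do not.

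The lower bounds concern analysts who know only a propensity error bound; further structure, such as smoothness, can permit better procedures. The constant in (7) grows as $\rho\downarrow0$. Our assumptions exclude nonconvex models such as Rosenbaum's, and models without uniform integrability such as total-variation balls. We do not analyze cross-fitting or sequential decisions.

## A EXTENDED RELATED WORK

### A.1 Other routes to robustness

Inference can survive a wrong outcome model when more is assumed. Tan (2024) uses calibrated estimation in a correctly specified sparse propensity model. Benkeser et al. (2017) use auxiliary low-dimensional regressions, with conditions on how these behave at the fitted nuisances. Corollary 2 shows that some additional condition is necessary under unconfoundedness and marginal sensitivity. Corollary 1 shows that none is needed in quadratic-price models.

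### A.2 Origins of the techniques

Robins & Ritov (1997) showed that unrestricted propensities obstruct uniform inference, and Donoho (1988) developed one-sided inference where two-sided inference fails. Our lower bound uses the standard device of resampling from a large random support, as in Barber (2020).

The product $\Omega W_0$ parallels optimal composition in differential privacy (Kairouz et al., 2015; Dong et al., 2022). The scaling identity (13) is the algebra behind Rényi composition (Mironov, 2017). The necessity argument in Theorem 3(a) resembles the classical characterization of power means by homogeneity (Hardy et al., 1934).

## B PROOFS

### B.1 The robust value

**Lemma 1.** *The functional $g$ is convex and weakly continuous, takes values in $[0,1]$, and equals the supremum of $Fs$ over witnesses. The endpoint $M(P)$ is the infimum of improvement over compatible causal laws.*

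*Proof.* Mixing feasible couplings proves convexity, and $\mathbb EW=1$ gives the range. By the rearrangement inequality,
$$g(F)=\inf_{K\in\mathcal K}\int_0^1K^{-1}(1-v)F^{-1}(v)\,dv.\tag{11}$$
For every $t>0$, it follows that
$$|g(F)-g(F')|\le t\int_0^1|F^{-1}-F'^{-1}|+\sup_{K\in\mathcal K}\int(w-t)_+\,K(dw).$$
Uniform integrability gives weak continuity. By the Fenchel–Moreau theorem, $g$ is the supremum of its weakly continuous affine minorants. These have the form $F\mapsto Fs$ with $s$ continuous.

The identities for $W$ in Section 3 show that every compatible improvement is at least $M(P)$. Conversely, take a countable subset of $\mathcal K$ whose quantile functions are $L^1$-dense. At each $h$, select its first member that is $\epsilon$-optimal in (11), and let $\Gamma_h$ be the corresponding coupling of $(W,R(1))$. Given $H=h$, give this pair law $\Gamma_h$ among treated units and $w\,\Gamma_h(dw,dr)$ among untreated units. Draw $R(0)$ independently from the observed control law, and set $U=(W,R(1),R(0))$. Bayes' rule gives hidden odds $\omega W$. This law is compatible and has improvement at most $M(P)+\epsilon$. □

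Reward laws form a weakly compact metrizable set, so the extrema defining $c$, $\Pi$ and $\kappa$ are attained. The feasible set in (3) has a closed graph in $(\pi,F_h)$. The measurable maximum theorem (Aliprantis & Border, 2006, Theorem 18.19) therefore gives minimizers $F_{\pm,h}$ measurable in $h$.

### B.2 Proof of Theorem 1

**Impossibility.** Extend $P$ by a sign $S$. Given $H=h$, assign $(S,A)$ the probabilities
$$(+,1):\ e\pi,\qquad(+,0):\ e\pi u,\qquad(-,1):\ e(1-\pi),\qquad(-,0):\ e(1-\pi)\ell .$$
Draw treated rewards from $F_{S,h}$ and control rewards as under $P$. Removing $S$ returns $P$. The odds given $(H,S)$ equal $u(H)$ or $\ell(H)$. The function
$$\psi(H,S)=\mathbb E[(1-A)\{g(F_{S,H})-R\}\mid H,S]$$
lies in $[-1,1]$ and has mean $C(P)$.

Draw $N$ independent pairs $(H_j,S_j)$. The histories are almost surely distinct. Let $Q$ choose $j$ uniformly, set $H=H_j$, and draw $(A,R)$ from its conditional law given $(H_j,S_j)$. Then $Q\in\mathcal P$ and $M(Q)=N^{-1}\sum_j\psi(H_j,S_j)$.

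Sample $n$ records from this random $Q$. Their indices are distinct with probability at least $1-n^2/N$. Conditional on that event, and averaging over $Q$, the records have law $P^n$. Validity and Chebyshev's inequality give
$$(1-n^2/N)\,P^n\{\widehat L>C(P)+\epsilon\}\le\alpha+\Pr\{M(Q)>C(P)+\epsilon\}\le\alpha+\frac1{N\epsilon^2}.$$
Let $N\to\infty$ and then $\epsilon\downarrow0$. This proves (i).

**Duality.** Fix $h$ and suppress it. We claim that
$$c=\sup_{m,s^+,s^-}\Big(\omega m+F\min\{u(s^+-m),\ \ell(s^--m)\}\Big).\tag{12}$$
If $\ell=u$, both sides equal $\omega g(F)$ by Lemma 1. Otherwise, for $\theta\in L^\infty(F)$ with $0\le\theta\le1$, consider
$$\omega m+F\big[\theta u(s^+-m)+(1-\theta)\ell(s^--m)\big].$$
Minimizing over $\theta$ gives the expression in (12). The coefficient of $m$ is $(u-\ell)(\pi-F\theta)$, so maximizing over $m$ enforces $F\theta=\pi$. Such functions $\theta$ correspond to the splits in (3), through $\pi F_+(dr)=\theta(r)F(dr)$. Maximizing over the witnesses then gives the objective in (3).

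The set of $\theta$ is convex and weak-star compact, and the set of triples $(m,s^+,s^-)$ is convex. The displayed function is continuous and affine in each argument. The minimax theorem (Sion, 1958) proves (12).

**Attainment.** By (12), every bounded score (4) has $Q$-mean at most $C(Q)\le M(Q)$, for all $Q\in\mathcal P$. Enumerate the triples with rational $m$ and witnesses from a countable uniformly dense subset. Let $V_i(h)$ be the expression in (12) for triple $i$. Each $V_i$ is bounded and measurable, and $c=\sup_iV_i$.

Fix a countable algebra generating the Borel sets of histories. Let $\varphi_1,\varphi_2,\ldots$ list the scores that use one enumerated triple on each cell of a finite partition from this algebra. For every $P\in\mathcal P$, we have $\sup_j\mathbb E\varphi_j=C(P)$. Indeed, monotone convergence approximates $\mathbb E[Ac(H)]$ by $\mathbb E[A\max_{i\le N}V_i(H)]$, and the maximizing partition can be approximated in probability by partitions from the algebra.

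Define
$$\widehat L_n=\max_{j\le n}\Big\{\bar\varphi_j-\|\varphi_j\|_\infty\sqrt{2\log(n^2/\alpha)/n}\Big\}.$$
Hoeffding's inequality and a union bound give $Q^n\{\widehat L_n>C(Q)\}\le\alpha/n$ throughout $\mathcal P$. Each fixed term of the maximum converges to $\mathbb E\varphi_j$. Together these facts prove (ii). □

### B.3 The price identity and fitted dual values

*Proof of Theorem 2.* Here $\pi=1/2$, and the objective in (3) is
$$\omega\Big[g(F_h)+\mathrm{Loss}(F_+,F_-)+\tfrac\delta2\{g(F_+)-g(F_-)\}\Big].$$
The two labels can be exchanged, so its minimum is $\omega\{g(F_h)-\Pi(\delta;F_h)\}$. Since $e\omega=1-e$, this proves (6).

The ratio $\Pi(\delta;F)/\delta=\max\{\mathrm{Gap}-\mathrm{Loss}/\delta\}$ decreases as $\delta\downarrow0$ and is at least $\kappa(F)$. Its maximizers have loss at most $\delta/2$. A subsequence converges to a lossless merge whose gap is at least the limiting ratio. The limit is therefore $\kappa(F)$.

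For the last claim, put $T(x)=g\{\mathrm{Bernoulli}(x)\}$. This function is continuous and convex, with $T(0)=0$ and $T(1)=1$. Convex functions have second-order expansions almost everywhere, so there is such a point $x\in(0,1)$ with $T'(x)>0$. Merge the Bernoulli laws with means $x\pm b$, where $b=\delta T'(x)/\{1+T''(x)\}$. Then
$$\delta\,\mathrm{Gap}-\mathrm{Loss}=\delta bT'(x)-\tfrac12b^2T''(x)+o(\delta^2)\ge\frac{\delta^2T'(x)^2}{2\{1+T''(x)\}}+o(\delta^2).\qquad\square$$

*Proof of Proposition 1.* Repeat the construction in Appendix B.2 with $F_{+,h}=F_h^\downarrow$ and $F_{-,h}=2F_h-F_h^\downarrow$. For fixed witnesses $s$, the value $D_Q(s)$ is an average of $N$ bounded i.i.d. terms with mean
$$\mathbb E\big[(1-A)\{(1-\delta)F_Hs_H+\delta F_H^\downarrow s_H-R\}\big]\le v_0,$$
where $v_0=M(P)-\delta\,\mathbb E[(1-A)\{g(F_H)-g(F^\downarrow_H)\}]$.

Condition on the sampled indices, the records, and the procedure's randomness. This fixes $\widehat s$, while at least $N-n$ unsampled pairs remain i.i.d. The sampled pairs contribute $O(n/N)$. Chebyshev's inequality gives $\Pr\{D_Q(\widehat s)>v_0+\epsilon\}\to0$ as $N\to\infty$. The earlier argument now yields $P^n(\widehat L>v_0)\le\alpha$.

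For atomless $F$, the difference $b(v)=F^{-1}(v)-F^{-1}(v/2)$ is positive on $(0,1)$. Choose $t$ with $\int_{w>t}w\,K(dw)\le1/4$ for all $K\in\mathcal K$. Then choose $x>0$ such that $\{b\le x\}$ has length at most $1/(4t)$. The integral of $K^{-1}(1-v)$ over this set is at most $1/2$. Equation (11) gives $g(F)\ge g(F^\downarrow)+x/2$. □

### B.4 Proof of Theorem 3

**Dominated models.** For an integrable $V\ge0$ with law $K$, put $T_V(x)=\int_0^xK^{-1}(v)\,dv$ and $\Psi_V(t)=\mathbb E(t-V)_+$. These functions are conjugate:
$$\Psi_V(t)=\max_{0\le x\le1}\{tx-T_V(x)\},\qquad T_V(x)=\sup_{t\ge0}\{tx-\Psi_V(t)\}.$$
By rearrangement, the smallest value of $\mathbb E(VR)$ over couplings with $R\sim F$ is $\int_0^1T_V\{F((r,1])\}\,dr$. If $W$ is below $W_0$ in convex order, then $\Psi_W\le\Psi_{W_0}$ and $T_W\ge T_{W_0}$. Hence a coupling with $W_0$ attains $g(F)$.

A split in (3), together with a coupling of each part with $W_0$, is a coupling of $R\sim F_h$ with the independent pair $(S,W_0)$. Conversely, every such coupling gives a split. This proves the formula following (4).

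For the centered envelope, let $k=1\pm\delta$ be equiprobable and independent of $W_0$. Then
$$\Pi(\delta;F)=\int_0^1(T_{W_0}-T_{kW_0})\{F((r,1])\}\,dr.$$
Bernoulli laws realize every constant argument. By conjugacy,
$$\Pi(\delta)=\max_x(T_{W_0}-T_{kW_0})(x)=\sup_{t\ge0}(\Psi_{kW_0}-\Psi_{W_0})(t).$$
Now apply $\tfrac12\{(x-b)_++(x+b)_+\}-x_+=\tfrac12(b-|x|)_+$ with $x=t-W_0$ and $b=\delta W_0$. This proves (8).

An atom at $t>0$ makes $T_{W_0}$ affine with slope $t$ on an interval. The Bernoulli laws at its endpoints merge losslessly with positive gap, so $\kappa>0$ at their average.

If $w^2p(w)\le D$, substituting $y=t/w$ in (8) gives
$$\Pi(\delta)\le\frac D2\int_0^\infty(\delta-|1-y|)_+\frac{dy}y\le\frac{D\delta^2}{2(1-\delta)}.$$
For $\delta\ge1/2$, use $\Pi(\delta)\le\delta/2\le\delta^2$. This proves (b).

**Power divergences.** Adding a multiple of $w-1$ does not change the model, and rescaling $f$ only rescales $\rho$. Take $f=f_\gamma$. For $k>0$ and $w\ge0$,
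$$f(kw)=k^\gamma f(w)+f(k)+kf'(k)(w-1),\qquad k^\gamma=1+\gamma(k-1)+\gamma(\gamma-1)f(k).\tag{13}$$
Each identity follows by matching second derivatives, together with values and first derivatives at one. For every feasible $W$, they imply
$$\mathbb Ef(kW)\le\rho+\gamma\rho(k-1)+\{1+\gamma(\gamma-1)\rho\}f(k).\tag{14}$$

Take an equal split of $F$, with a feasible weight $W_\pm$ coupled to each part. Choose a fair sign and set $V=(1\pm\delta)W_\pm$. Then $R\sim F$, $\mathbb EV=1$, and
$$\mathbb Ef(V)\le\rho':=\rho+\{1+\gamma(\gamma-1)\rho\}\frac{f(1+\delta)+f(1-\delta)}2 .$$
By convexity, $1+(\rho/\rho')(V-1)$ is feasible. Therefore
$$g(F)\le\mathbb E(VR)+(1-\rho/\rho')\,\mathbb E\{(1-V)R\}\le\mathbb E(VR)+(\rho'-\rho)/\rho .$$
The infimum of $\mathbb E(VR)$ over these choices is $g(F)-\Pi(\delta;F)$, which proves (7). Since $f''$ is bounded on $[1/2,3/2]$ and $\Pi(\delta)\le\delta/2$, the price is quadratic.

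**Necessity.** Assume $\kappa(F)=0$ for every finitely supported $F$. We show that $f$ has the stated form. Extend $f$ by $+\infty$ to negative arguments, and let $I$ be the interior of its domain.

*Step 1: the divergence constraint can bind.* We claim that there are $w_1<1<w_2$ in $I$ whose chord on the graph of $f$ has height greater than $\rho$ at one.

If $1\notin I$, the model forces $W=1$. Suppose instead that $1\in I$ and all these heights are at most $\rho$. Superlinearity makes $I$ bounded. By lower semicontinuity, the chord joining its endpoints also has height at most $\rho$. Convexity then makes every mean-one law on $\overline I$ feasible. In both cases the model is dominated by a weight with a positive atom. The proof of (b) contradicts our assumption, so the claim holds.

It follows that $(1,\rho)$ lies in the interior of the triangle with vertices $(w_1,f(w_1))$, $(1,0)$ and $(w_2,f(w_2))$.

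*Step 2: a supply of lossless merges.* Let $\mathcal G=\{(w,y):y\in\partial f(w)\}$. Call a finitely supported law $\mu$ on $\mathcal G$ *binding* if $\int w\,d\mu=1$ and $\int f(w)\,d\mu=\rho$.

Given two binding laws, choose $\nu$ and $\beta>0$ so that $r=\nu-\beta y$ lies in $[0,1]$ on both supports. Let $F_\mu$ be the law of $r$ under $\mu$. For any feasible coupling $(W,R)$ with $R\sim F_\mu$, put $Y=(\nu-R)/\beta$. Fenchel's inequality, which is an equality on $\mathcal G$, gives
$$\mathbb E(WY)\le\rho+\int f^*(y)\,d\mu=\int wy\,d\mu .$$
The coupling $\mu$ is itself feasible. Hence $g(F_\mu)=\nu-\beta\int wy\,d\mu$.

The average of two binding laws is binding, so their reward laws merge losslessly. By assumption the gap vanishes. Thus $\int wy\,d\mu$ has the same value for all binding $\mu$.

*Step 3: a differential equation.* Choose subgradients at $w_1$, $1$ and $w_2$. The triangle is nondegenerate, so there are constants $a_0,a_1,\gamma$ for which
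$$\Lambda(w,y)=wy-a_0-a_1w-\gamma f(w)$$
vanishes at these three points of $\mathcal G$. Some binding law is supported on them. By Step 2, $\int\Lambda\,d\mu=0$ for every binding law.

Give any other point of $\mathcal G$ a small positive mass. Since $(1,\rho)$ is interior to the triangle, the three remaining masses can be adjusted to make the law binding. It follows that $\Lambda=0$ throughout $\mathcal G$.

Consequently $f$ has at most one subgradient at each $w>0$. On $I$ it is differentiable, and $wf'=a_0+a_1w+\gamma f$. This equation makes $f$ smooth on $I$. Differentiating twice gives $wf'''=(\gamma-2)f''$, so $f=b_0f_\gamma+b_1(w-1)$ on $I$. Convexity and nondegeneracy of the triangle give $b_0>0$.

*Step 4: the domain.* Suppose $I$ has an endpoint $w_0\in(0,\infty)$. Lower semicontinuity and convexity extend the formula to $w_0$, where the one-sided derivative is finite. Then $\partial f(w_0)$ is a half-line, contrary to Step 3. Hence $I=(0,\infty)$, and the formula extends to zero in the same way. Finally, $f_\gamma$ is superlinear only when $\gamma\ge1$. This proves (a). □

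**Entries of Table 1.** For $W_0=1$, take $t=1$ in (8). Under marginal sensitivity, $\Pr(W_0=\lambda)=1/(1+\lambda)$, and the piecewise linear function in (8) is maximized at an atom. For $\delta\le1-\lambda^{-2}$, neither atom contributes at the other, and $t=\lambda$ is optimal.

For the singular density, intervals of length $4\delta$ have mass $O(\delta^\theta)$, which gives the upper bound. The choice $t=1$ and the event $|W_0-1|\le\delta/4$ give the lower bound. The lognormal law has $D=1/(\sigma\sqrt{2\pi})$. The last two rows use $f_1(w)\le(w-1)^2$ and $f_2(w)=(w-1)^2/2$ in (7).

### B.5 Augmented certification

*Proof of Theorem 4.* Put $k=\omega/\widehat\omega$, so that $1-e=e\widehat\omega k$. Conditioning on $H$ gives
$$\mathbb E\varphi-M(P)=\mathbb E\Big[A\widehat\omega\big((1-k)\{g(F_H)-g(\widehat F_H)\}-J_H-\varepsilon_H\big)\Big].\tag{15}$$
Since $s_h$ is a witness, $2g\{(F_h+\widehat F_h)/2\}\ge F_hs_h+\widehat F_hs_h$. Equivalently,
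$$2\,\mathrm{Loss}(F_h,\widehat F_h)\le J_h+\varepsilon_h .$$
By the definition of $\Pi$,
$$\big|(1-k)\{g(F_h)-g(\widehat F_h)\}\big|=2d_h\,\mathrm{Gap}(F_h,\widehat F_h)\le2\Pi(d_h)+J_h+\varepsilon_h .$$
Substitution in (15) proves both inequalities. □

*Proof of Proposition 2.* Fix $h$ and any feasible coupling $(W,R)$ with $R\sim F_h$. Evaluate the minimum defining $s_h(R)$ at $w=kW$. By (14),
$$F_hs_h\le k\,\mathbb E(WR)+(1-k)m_h+\beta_h\{1+\gamma(\gamma-1)\rho\}f_\gamma(k).$$
Taking the infimum over couplings gives
$$F_hs_h-m_h\le k\{g(F_h)-m_h\}+\beta_h\{1+\gamma(\gamma-1)\rho\}f_\gamma(k).$$
Multiply by $e\widehat\omega$, integrate, and add $\mathbb E[(1-A)(m_H-R)]$. □

*Proof of Corollary 1.* Condition on the training data. Quadratic price gives $\overline\Pi\le B\mathcal E^2$. On the event $\mathcal E\le\Delta$, the score mean is at most $M(P)+2B\Delta^2$. Independent evaluation covers that mean with conditional probability at least $1-\alpha_s$, which proves (i).

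For (ii), boundedness and the variance lower bound give a uniform Berry–Esseen bound and uniform relative consistency of $\widehat\sigma$. Hence $\sqrt n(\bar\varphi-\mathbb E\varphi)/\widehat\sigma$ is asymptotically standard normal. The upper inequality in (10) makes the positive part of $\sqrt n\{\mathbb E\varphi-M(P)\}$ vanish in probability. Under the additional regret condition, the lower inequality does the same for the negative part. □

*Proof of Corollary 2.* Let $\Delta\le1$ and $\delta=\Delta/2$. Every law with odds in $[1-\delta,1+\delta]$ has $\mathcal E\le\Delta$, so the certificate is valid for this envelope. Let $P$ have $\omega\equiv1$, $F_h\equiv F$, and zero control rewards. Theorems 1(i) and 2 give shortfall at least $\Pi(\delta;F)/2$ with probability at least $1-\alpha$. For the quadratic bound, take the Bernoulli law from Theorem 2. For the linear bound, take the law from Theorem 3(a) and use $\Pi(\delta;F)\ge\delta\kappa(F)$. □

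*Proof of Corollary 3.* Use $\widehat\omega=\omega_Z=\mathbb E(\omega\mid Z,A=1)$ and $\widehat F=\mathrm{Law}(R\mid Z,A=1)$. By Lemma 1 and compactness, for each $\epsilon>0$ a finite set of witnesses achieves slack at most $\epsilon$ at every reward law. Select the first suitable witness at each value of $Z$. Conditioning on $Z$ gives
$$\mathbb E\varphi=M(P_Z)-2\,\mathbb E[A\omega_Z\varepsilon_H]\ge M(P_Z)-2\epsilon .$$
Apply the upper inequality in (10) and let $\epsilon\downarrow0$. □
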